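# Sharp Efficiency Bounds for Generalized Least Squares Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether the best average of generalized least squares (GLS) fits is better than the best average of least squares (LS) fits. We consider nested, possibly misspecified regressions with fixed regressors, weights in the unit simplex, and known error variances whose ratios are at most $\kappa>1$. We characterize the largest possible ratio of the two optimal risks, in both directions and for both unweighted and variance-weighted squared error. Under the weighted loss, GLS is at least as good as LS in every candidate model, yet its best average can be worse for every $\kappa>1$. The worst factor is asymptotic to an explicit multiple of $\sqrt\kappa$. Under the unweighted loss, the worst factor equals the Kantorovich constant if and only if $\kappa\ge 11.4445\ldots$. As $\kappa\downarrow1$, the largest gain and the largest loss from using GLS agree to first order in $\kappa-1$, whereas under model selection there is no first-order effect. The bounds are also approached when the weights are chosen by Mallows' criteria.

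JEL classification: C51, C52
Keywords: model averaging, GLS, heteroskedasticity, relative efficiency, Kantorovich inequality

## 1 Introduction

Much of the theory of frequentist model averaging concerns the choice of weights for a given list of estimators. Hansen (2007) shows that Mallows' criterion chooses asymptotically optimal weights for nested LS fits. Hansen and Racine (2012) and Liu and Okui (2013) obtain corresponding results under heteroskedasticity. Peng, Li and Yang (2023) and Peng (2026) provide more recent optimality results. In each case, the benchmark is the best average of the estimators on the list.

Liu, Okui and Yoshimura (2013) change the list. They average GLS fits, on the grounds that GLS has the smaller variance, and prove asymptotic optimality for an unweighted and a variance-weighted loss. Cheng, Ing and Yu (2015) extend the approach to time series errors. There are thus two optimal procedures, each with its own benchmark. The simulations of Liu, Okui and Yoshimura favor GLS, but the optimality theorems do not compare the benchmarks.

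This paper makes that comparison. Let $\kappa$ bound the ratio of the largest to the smallest error variance, and let
$$K=\frac{(\kappa+1)^2}{4\kappa}$$
be the Kantorovich constant. For a single model, and hence for model selection, the answer is classical. Neither estimator has a risk more than $K$ times that of the other. Under the weighted loss, GLS is never worse in either bias or variance.

The answer for averaging is different. For nested models with fixed regressors, known variances and simplex weights, we characterize the sharp constants for every $\kappa$ by a convex problem in one function on the unit interval. Three explicit conclusions follow.

First, the dominance of GLS under the weighted loss fails for every $\kappa>1$. The worst-case ratio of its optimal risk to that of LS is asymptotic to $c_\infty\sqrt\kappa$, where $c_\infty\approx0.1294$. Second, under the unweighted loss the bound $K$ on the cost of GLS survives exactly when $\kappa\ge11.4445\ldots$, while the possible gain from GLS always exceeds $K$. Third, as $\kappa\downarrow1$ all four worst-case ratios equal $1+c_0(\kappa-1)+o(\kappa-1)$, where $c_0\approx0.2164$. The variance reduction that motivates GLS is only of order $(\kappa-1)^2$.

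Two lines of earlier work are closest to ours. The first compares LS and GLS within one model. Bloomfield and Watson (1975) and Knott (1975) give sharp bounds on the inefficiency of LS. Long (2017) shows that inverse-variance weighting can hurt in a misspecified model, and Wiens (2025) establishes minimax properties of LS among GLS estimators. Our reversal under the weighted loss has a different source, because it occurs even though GLS wins in each model separately.

The second line compares optimal averaging with optimal selection. See Peng and Yang (2022), Xu and Zhang (2022), who allow heteroskedastic and dependent errors, and Cui and Yang (2026), who give a sharp bound on the gain. These papers use LS fits throughout. We know of no earlier sharp comparison between the LS and GLS averaging benchmarks.

Section 2 defines the estimators and the efficiency constants. Section 3 states the bounds. Section 4 gives an example and treats estimated weights. Section 5 concludes, and the Appendix contains all proofs.

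## 2 Averaging LS and GLS estimators

We observe $Y=\mu+e\in\mathbb R^n$ and wish to estimate the unrestricted vector $\mu$. There are $M$ candidate models. The $m$th has an $n\times k_m$ regressor matrix $X_m$ of full column rank, with column space $\mathcal X_m$. Fix $\kappa>1$.

**Assumption 1.** *The regressors and $\mu$ are nonrandom, and $\mathcal X_1\subseteq\cdots\subseteq\mathcal X_M$.*

**Assumption 2.** *$E(e)=0$ and $E(ee')=\Omega=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2)$, where $1\le\sigma_i^2\le\kappa$.*

Assumption 1 amounts to conditioning on the regressors. We allow $k_1=0$ and repeated models; the designs of Theorem 5 show that excluding them would not change our constants. The lower bound in Assumption 2 is a normalization. By rotating the data, the results of Section 3 extend to any covariance matrix with condition number at most $\kappa$.

The LS and GLS projection matrices are
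$$P_m=X_m(X_m'X_m)^{-1}X_m',\qquad G_m=X_m(X_m'\Omega^{-1}X_m)^{-1}X_m'\Omega^{-1}.$$
For $W$ in $\mathcal H_M=\{W\in[0,1]^M:\sum_m w_m=1\}$ and $\Pi\in\{P,G\}$, put $\Pi(W)=\sum_mw_m\Pi_m$. We use the two losses of Liu, Okui and Yoshimura (2013). With $\|z\|_H^2=z'H^{-1}z$ and $H\in\{I,\Omega\}$, let
$$L_H^\Pi(W)=\|\Pi(W)Y-\mu\|_H^2,\qquad R_H^\Pi(W)=E\,L_H^\Pi(W).$$

A *design* is a choice of $n$, $M$, regressors, $\mu$ and $\Omega$ satisfying Assumptions 1 and 2. Define $\Gamma_H^G(\kappa)$ and $\Gamma_H^P(\kappa)$ as the smallest constants such that, in every design,
$$\min_{\mathcal H_M}R_H^G\le\Gamma_H^G(\kappa)\min_{\mathcal H_M}R_H^P,\qquad
\min_{\mathcal H_M}R_H^P\le\Gamma_H^P(\kappa)\min_{\mathcal H_M}R_H^G.$$
Thus $\Gamma^G_H$ is the largest cost of using GLS, and $\Gamma^P_H$ is the largest gain. Each method uses its own optimal weights. We call the family on the left of an inequality the *numerator*, and the other the *denominator*.

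For model selection, the analogue of $\Gamma_\Omega^G$ equals one and the other three analogues are at most $K$. See Lemma 1 in the Appendix.

## 3 Efficiency bounds

### 3.1 Characterization of the constants

One formula covers the four constants. Assign to each a sign and two numbers:

| Constant | Sign | $\rho$ | $q$ |
|---|---|---|---|
| $\Gamma_I^G$ | $+$ | $1$ | $\kappa$ |
| $\Gamma_\Omega^G$ | $-$ | $1$ | $1/\kappa$ |
| $\Gamma_I^P$ | $-$ | $K$ | $1/\kappa$ |
| $\Gamma_\Omega^P$ | $+$ | $K$ | $\kappa$ |

For a candidate bound $C>1$ with $C\ge\rho$, let $\lambda=\sqrt{C/\rho}$ and
$$\Phi(t)=\begin{cases}\rho\,(t+\lambda-1)^2&\text{for sign }+,\\ \rho^{-1}(t-1+1/\lambda)_+^2&\text{for sign }-.\end{cases}$$
Write $d\Phi$ for the measure on $[0,1)$ that gives mass $\Phi(t)$ to $[0,t)$ for $0<t\le1$. It has an atom at zero when $\Phi(0)>0$. Put $a(t)=|\Phi(t)-t^2|$, which is positive for $t>0$. For $\omega\in L^2(d\Phi)$, define
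$$\pi(t)=t-\int_{[0,t)}\omega\,d\Phi$$
and
$$Q(\omega,t)=\int_{[0,t)}\omega^2d\Phi+q\int_{[t,1)}\omega^2d\Phi+|q-1|\frac{\pi(t)^2}{a(t)},$$
where the last term is zero at $t=0$.

**Theorem 1.** *Under Assumptions 1 and 2, each of the four constants $\Gamma$ satisfies $\rho\le\Gamma\le\kappa$. For $C>1$ with $C\ge\rho$, we have $\Gamma\le C$ if and only if some $\omega\in L^2(d\Phi)$ satisfies*
$$Q(\omega,t)\le1\quad\text{for all }t\in[0,1].\tag{1}$$

Condition (1) is convex in $\omega$. It does not involve the sample size, the number of models, the regressors or the mean. The proof first removes the variance terms and the two optimizations over weights, leaving an inequality between biases. It then shows that this inequality need only be checked when all variances but one are equal. Condition (1) is the dual of the resulting scalar problem.

### 3.2 Explicit bounds

We first determine when the Kantorovich constant remains valid for averaging. Let $\kappa_*=r^4=11.4445\ldots$, where $r$ is the real root of $r^3=r^2+r+1$.

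**Theorem 2.** *Under Assumptions 1 and 2, $\Gamma_I^G(\kappa)\ge K$, with equality if and only if $\kappa\ge\kappa_*$. Moreover, $\Gamma_I^P(\kappa)>K$ and $\Gamma_\Omega^P(\kappa)>K$ for every $\kappa>1$.*

The second statement favors GLS. Averaging can make its advantage larger than is possible in any single model.

Next we consider mild heteroskedasticity. Let $\eta\approx0.14123$ be the root in $(0,1)$ of $3\eta=e^{\eta-1}$.

**Theorem 3.** *Under Assumptions 1 and 2, as $\kappa\downarrow1$, each of the four constants equals*
$$1+c_0(\kappa-1)+o(\kappa-1),\qquad c_0=\frac{8\eta^2}{(1-\eta)^2}\approx0.2164.$$

At any given weights, GLS reduces the variance by a factor of at most $K=1+(\kappa-1)^2/(4\kappa)$. The first-order term in Theorem 3 comes instead from cross products between the biases of different models. These can favor either method, and to first order they can do so by the same amount.

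Finally, we consider the weighted loss, under which GLS dominates in each model.

**Theorem 4.** *Under Assumptions 1 and 2, $\Gamma_\Omega^G(\kappa)>1$ for every $\kappa>1$, and*
$$\lim_{\kappa\to\infty}\frac{\Gamma_\Omega^G(\kappa)}{\sqrt\kappa}=c_\infty=3^{-4/3}\exp\left(-\frac{2\sqrt2}{3}\arctan\frac1{\sqrt2}\right)\approx0.1294.$$

Hence replacing every candidate by one with no larger bias and no larger variance can increase the optimal averaging risk by an arbitrarily large factor.

## 4 Unfavorable designs

### 4.1 An example

Let $n=2$, $\Omega=\operatorname{diag}(1,4)$ and $\mu=(1,4)'$. The first model fits zero and the second fits a common mean. With weight $w$ on the second model,
$$R_\Omega^G=5-\frac{32}5w+\frac{21}5w^2,\qquad R_\Omega^P=5-10w+\frac{75}8w^2.$$

| Weighted risk | Model 1 | Model 2 | Best average |
|---|---|---|---|
| GLS | $5$ | $2.8$ | $269/105\approx2.562$ |
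| LS | $5$ | $4.375$ | $7/3\approx2.333$ |

The best constant under the weighted loss is $1.6$, and the LS mean is centered at $2.5$. Averaging with the zero fit corrects this overshoot and lowers the variance at the same time. The GLS mean is already centered at $1.6$, so any reduction in its variance is paid for with bias.

### 4.2 Weights chosen by Mallows' criterion

The bounds remain relevant when the weights are estimated. Let $\hat W^\Pi$ minimize over $\mathcal H_M$ the criterion
$$\mathcal C_H^\Pi(W)=\|Y-\Pi(W)Y\|_H^2+2\operatorname{tr}\{H^{-1}\Pi(W)\Omega\}.$$
For $\Pi=G$, these are the two criteria of Liu, Okui and Yoshimura (2013).

**Assumption 3.** *The errors are independent and have uniformly bounded fourth moments.*

**Theorem 5.** *Fix $\kappa>1$, one of the four constants $\Gamma$, and $C<\Gamma$. There is a sequence of designs with fixed $M$, $0<k_1<\cdots<k_M$, bounded $\mu_i$, variances in $\{1,\kappa\}$, maximal LS leverage tending to zero and diverging optimal risks, with the following properties.*

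*(a) The numerator's optimal risk divided by the denominator's converges to a limit greater than $C$.*

*(b) Under Assumption 3, the corresponding ratio of the losses $L_H^\Pi(\hat W^\Pi)$ converges in probability to the same limit.*

*(c) Part (b) still holds if $\Omega$ is replaced in the fits and criteria by a diagonal $\hat\Omega$ with $\max_i|\hat\sigma_i^2-\sigma_i^2|=O_p(n^{-1/2})$.*

Conversely, whenever the losses of two procedures are asymptotically equivalent to their respective optimal risks, their ratio is at most $\Gamma+o_p(1)$.

The designs in Theorem 5 need not satisfy Assumption 10 of Liu, Okui and Yoshimura (2013), which requires $k_M$ to be negligible relative to the optimal risk. In such a regime GLS has nothing to gain asymptotically under the unweighted loss. Every averaged fit lies in $\mathcal X_M$, so LS in the largest model has risk at most $\min R_I^G+\kappa k_M$.

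## 5 Conclusion

For nested models, neither GLS averaging nor LS averaging dominates the other, even under the loss for which GLS is designed. We have characterized the worst-case ratios of their optimal risks and evaluated them in several regimes.

These are worst-case results for in-sample risk, and they are compatible with large gains from GLS in particular designs. Except for $\Gamma_I^G$ with $\kappa\ge\kappa_*$, the values at a fixed $\kappa$ are given by Theorem 1 and not in closed form. Sharp comparisons for restricted classes of random designs and for out-of-sample risk remain open.

## A Mathematical appendix

We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order.

### A.1 Lemmas for the proof of Theorem 1

Multiply all vectors by $H^{-1/2}$, so that the loss is Euclidean. One family then consists of orthogonal projections: LS if $H=I$, and GLS if $H=\Omega$. The other, *oblique*, family consists of projections that are orthogonal for the inner product $x'Ay$. Here $A=\Omega^{-1}$ if $H=I$, and $A=\Omega$ if $H=\Omega$. The sign is $+$ exactly when the numerator is oblique.

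A *configuration* consists of nested subspaces, a vector $\mu$, and a positive definite $A$ with condition number at most $\kappa$. The scale of $A$ is irrelevant. Up to rotation, every configuration arises from a design, for either loss.

As is common for nested averaging (see, e.g., Hansen (2014)), we use cumulative weights $t_j=\sum_{m<j}w_m$, so that $0=t_1\le\cdots\le t_{M+1}=1$. With $\Pi_0=0$ and $\Pi_{M+1}=I$,
$$I-\Pi(W)=\sum_{j=1}^{M+1}t_j(\Pi_j-\Pi_{j-1}).$$
Let $\beta_j=\|(\Pi_j-\Pi_{j-1})\mu\|$ for the orthogonal family, and let $b_m=\sum_{j>m}\beta_j^2$. The squared bias of that family is
$$B^\perp(t)=\sum_jt_j^2\beta_j^2=\sum_{m=1}^M(t_{m+1}^2-t_m^2)b_m.$$
Write $B^A(t)$ for the squared bias of the oblique family.

Choose a square matrix $T$ with $T'AT=I$ whose first $k_m$ columns span the $m$th subspace, for every $m$. Put $S=(T'T)^{-1}$, which has the same eigenvalues as $A$. Write $\mu=Tg$, split $g$ into the corresponding blocks $g_1,\ldots,g_{M+1}$, and let $D$ multiply block $j$ by $t_j$. Then
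$$B^A(t)=(Dg)'S^{-1}Dg,\qquad b_m=g_{>m}'(S_{>m})^{-1}g_{>m},\tag{2}$$
where $S_{>m}$ is the principal submatrix on the blocks after $m$. The second formula follows by minimizing the quadratic form of $S^{-1}$ over the first $m$ blocks. Every positive definite $S$ with condition number at most $\kappa$ arises in this way: take $A=S$ and $T=S^{-1/2}$.

Let $V^\Pi(t)$ be the variance part of $R_H^\Pi$. The single-model statements in the next lemma are forms of the Kantorovich and Wielandt inequalities; see Marshall and Olkin (1990) and Lin and Sinnamon (2012).

**Lemma 1.** *Under Assumptions 1 and 2, for either loss:*

*(a) $V^G$ is a nonnegative linear combination of the $(1-t_j)^2$, and $V^G\le V^P\le KV^G$;*

*(b) $\kappa^{-1}B^\perp\le B^A\le\kappa B^\perp$;*

*(c) for a single model, $B^\perp\le B^A\le KB^\perp$.*

*Proof.* (a) We use the original coordinates. Since $G_m\Omega G_l'=G_{m\wedge l}\Omega$,
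$$V^G=\sum_{m,l}w_mw_l\operatorname{tr}(H^{-1}G_{m\wedge l}\Omega)=\sum_{j\le M}(1-t_j)^2\operatorname{tr}\{H^{-1}(G_j-G_{j-1})\Omega\},$$
and $(G_j-G_{j-1})\Omega\succeq0$.

For $H=I$, we have $V^P=\sum w_mw_l\operatorname{tr}(P_{m\wedge l}\Omega)$. Let $O$ be an orthonormal basis matrix of $\mathcal X_m$, and put $F=O'\Omega^{-1}O$. Then
$$F^{-1}\preceq O'\Omega O\preceq(\kappa+1)I-\kappa F\preceq KF^{-1}.$$
The first inequality is Aitken's. The second uses $\Omega+\kappa\Omega^{-1}\preceq(\kappa+1)I$, and the third holds eigenvalue by eigenvalue. Taking traces proves the claim.

For $H=\Omega$, let $\Xi$ be the entrywise square of $P(W)$. It is positive semidefinite and has nonnegative entries. With $x_i=\sigma_i^2$ and $y_i=\sigma_i^{-2}$, we have $V^P=x'\Xi y$ and $V^G=\mathbf 1'\Xi\mathbf 1$. Symmetrizing gives $V^P\ge V^G$, and
$$4\kappa\,x'\Xi y\le(x+\kappa y)'\Xi(x+\kappa y)\le(\kappa+1)^2\mathbf 1'\Xi\mathbf 1.$$

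(b) Scale $A$ to have eigenvalues in $[1,\kappa]$. By (2), both biases lie between $\|Dg\|^2/\kappa$ and $\|Dg\|^2$.

(c) Let $r$ and $s$ be the oblique and orthogonal residuals of $\mu$. Then $\|s\|\le\|r\|$ and $r'Ar=s'Ar$. With the same scaling,
$$2\sqrt\kappa\|r\|\|Ar\|\le\|Ar\|^2+\kappa\|r\|^2\le(\kappa+1)r'Ar\le(\kappa+1)\|s\|\|Ar\|.\qquad\square$$

**Lemma 2.** *Let $C>1$ and $C\ge\rho$. Then $\Gamma\le C$ if and only if, in every configuration and for all strictly increasing $t$,*
$$B^A(t)\le\sum_{j\ge2}\Phi(t_j)\beta_j^2\quad(\text{sign }+),\qquad B^A(t)\ge\sum_{j\ge2}\Phi(t_j)\beta_j^2\quad(\text{sign }-).\tag{3}$$

*Proof.* **Step 1: sufficiency.** By deleting models with zero weight, (3) extends to all weights, with the sum taken over $\{j:t_j>0\}$. Given cumulative weights $t$ for the denominator, give the numerator the cumulative weights
$$s_j=\{1-\lambda(1-t_j)\}_+.\tag{4}$$
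Since $0\le1-s_j\le\lambda(1-t_j)$, Lemma 1(a) gives
$$V^{\rm num}(s)\le\rho V^G(s)\le\rho\lambda^2V^G(t)\le CV^{\rm den}(t).$$
For sign $+$, we have $\Phi(s_j)=Ct_j^2$ whenever $s_j>0$. For sign $-$, we have $s_j^2=C\Phi(t_j)$. In both cases (3) yields $B^{\rm num}(s)\le CB^{\rm den}(t)$. Hence $\Gamma\le C$.

**Step 2: choosing a violation.** Suppose that (3) fails. We find a configuration with the same $A$, and cumulative weights $s$ and $t$, such that
$$B^{\rm num}(s)>CB^{\rm den}(t)\tag{5}$$
and, for $2\le j\le M$,
$$s_j<1,\qquad d_j:=\partial_jB^{\rm num}(s)\ge0,\qquad 1-s_j=\lambda(1-t_j)\ \text{ if }d_j>0.\tag{6}$$

For sign $-$, take a violating $t$ and define $s$ by (4). Here $d_j=2s_j\beta_j^2$, so (5) and (6) hold.

For sign $+$, subtract from $\mu$ its orthogonal projection on the first subspace. This makes $\beta_1=0$ and changes neither side of (3). The continuous function
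$$B^A(s)-\sum_{j\ge1}\Phi(s_j)\beta_j^2$$
therefore has a positive maximum over all cumulative weights. Take a maximizer $s$ and delete the models to which it gives zero weight. This merges blocks with equal $s_j$ and preserves the value. In the reduced family $s$ is an interior maximizer, so $d_j=\Phi'(s_j)\beta_j^2\ge0$ for $2\le j\le M$. Set $t_1=0$ and $t_j=1-(1-s_j)/\lambda$ for $j\ge2$. Then (5) and (6) hold.

**Step 3: making $s$ optimal.** Put $v_1=0$ and $v_j=d_j/\{2\rho(1-s_j)\}$ for $2\le j\le M$. Define
$$r^{\rm num}(z)=B^{\rm num}(z)+\rho\sum_{j\le M}v_j(1-z_j)^2,\qquad r^{\rm den}(z)=B^{\rm den}(z)+\sum_{j\le M}v_j(1-z_j)^2.$$
The convex function $r^{\rm num}$ is stationary at $s$. By (5) and (6),
$$\min r^{\rm num}=r^{\rm num}(s)>Cr^{\rm den}(t)\ge C\min r^{\rm den}.\tag{7}$$

We realize these functions as limits of risks by adding irrelevant regressors, each supported on its own new observations with mean zero. If $\rho=1$, use the indicator of one observation with variance one. If $\rho=K$, use the indicator of two observations with variances $1$ and $\kappa$. In the latter case, the LS and GLS variance contributions are $(\kappa+1)/2$ and $2\kappa/(\kappa+1)$ for $H=I$, and $K$ and $1$ for $H=\Omega$. In all cases the denominator's contribution is some $v_*>0$ and the numerator's is $\rho v_*$.

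Multiply the original mean by $\sqrt N$. For each $j\le M$, add $1+\lfloor Nv_j/v_*\rfloor$ such regressors, entering at model $j$. The projections are block diagonal, so the two risks are
$$Nr^{\rm num}+O(1)\quad\text{and}\quad Nr^{\rm den}+O(1),\tag{8}$$
uniformly in the weights. Now (7) gives $\Gamma>C$. $\square$

From here on, upper signs refer to sign $+$ and lower signs to sign $-$. Scale $A$ so that its eigenvalues lie between $1$ and $1/q$. The next proof uses the rank-one case of Krein's (1947) minimal positive extension.

**Lemma 3.** *Inequality (3) holds in every configuration if and only if it holds whenever $S=I\mp\nu\nu'$ with $\|\nu\|^2\le|1-1/q|$.*

*Proof.* Let $J_m=[t_m,t_{m+1})$ and $\Delta_m=\int_{J_m}d\Phi\ge0$. The sum in (3) equals $\sum_{m=1}^M\Delta_mb_m$.

Write $S=I\mp\Xi$ with $\Xi\succeq0$, and put $z=S^{-1}Dg$. Let $\nu=\Xi z/\sqrt{z'\Xi z}$, or $\nu=0$ if $\Xi z=0$. Then $\nu\nu'z=\Xi z$, and $\nu\nu'\preceq\Xi$ by the Cauchy–Schwarz inequality.

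Replacing $S$ by $\tilde S=I\mp\nu\nu'$ leaves $B^A$ unchanged, because $\tilde Sz=Dg$. By (2), it weakly decreases every $b_m$ for sign $+$ and weakly increases every $b_m$ for sign $-$. A violation of (3) therefore remains a violation. $\square$

### A.2 Proof of Theorem 1

*Proof.* Using the same weights for both families, Lemma 1 and $K\le\kappa$ give $\Gamma\le\kappa$. A single irrelevant regressor from Step 3 of Lemma 2 gives $\Gamma\ge\rho$.

For $S=I\mp\nu\nu'$, put $x_m=\nu_{>m}'g_{>m}$ and $u_m=1\mp\|\nu_{>m}\|^2$. By (2) and the Sherman–Morrison formula,
$$B^A=\|Dg\|^2\pm\frac{\ell^2}{u_0},\qquad b_m=\|g_{>m}\|^2\pm\frac{x_m^2}{u_m},\qquad \ell=\sum_jt_j\nu_j'g_j.$$
For either sign, (3) thus becomes
$$\ell^2\le u_0\,\mathcal E,\qquad \mathcal E=\sum_{j=2}^{M+1}a(t_j)\|g_j\|^2+\sum_{m=1}^M\Delta_m\frac{x_m^2}{u_m}.\tag{9}$$

**Step 1: (1) implies (9).** For any $\omega$, the definition of $\pi$ gives
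$$\ell=\sum_{m=1}^Mx_m\int_{J_m}\omega\,d\Phi+\sum_{j=2}^{M+1}\pi(t_j)\nu_j'g_j.$$
By the Cauchy–Schwarz inequality, $\ell^2\le\mathcal E\Lambda$, where
$$\Lambda=\sum_{m=1}^Mu_m\int_{J_m}\omega^2d\Phi+\sum_{j=2}^{M+1}\frac{\pi(t_j)^2}{a(t_j)}\|\nu_j\|^2.$$
Put $p_j=\|\nu_j\|^2/(u_0|q-1|)$. Then $\sum_jp_j\le1$ and $u_m/u_0=1+(q-1)\sum_{j\le m}p_j$. If $\sum_jp_j=1$, it follows that
$$\Lambda/u_0=\sum_{j=1}^{M+1}p_jQ(\omega,t_j).\tag{10}$$
Otherwise, increase $p_{M+1}$ until the sum is one, and (10) holds with $\le$. Hence (1) gives $\Lambda\le u_0$, which proves (9). By Lemmas 2 and 3, $\Gamma\le C$.

**Step 2: (9) implies (1).** Let $\mathcal P$ be the convex set of finitely supported probability measures on $[0,1]$ that charge both endpoints. Take $p\in\mathcal P$, with masses $p_j>0$ at $0=t_1<\cdots<t_{M+1}=1$. Use one-dimensional blocks and $\nu_j^2=p_j|q-1|/q$, so that $u_0=1/q$.

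The form $\mathcal E$ is positive definite in $(g_2,\ldots,g_{M+1})$. Let $g$ maximize $2\ell-\mathcal E$. Then $\ell=\mathcal E$, so (9) gives $\mathcal E\le u_0$. Define $\omega=x_m/u_m$ on $J_m$. The first-order conditions for $g$ read
$$a(t_j)g_j=\pi(t_j)\nu_j,\qquad j\ge2,$$
and substituting them gives $\Lambda=\mathcal E$. By (10), $\int Q(\omega,t)\,dp(t)\le1$. In particular, $\omega$ lies in the weakly compact ball $\mathcal B=\{\omega:\int\omega^2d\Phi\le\kappa\}$.

Fan's (1953) minimax theorem allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave in the other. The function $\int Q(\omega,t)\,dp(t)$ is affine in $p$. It is convex and norm continuous in $\omega$, and hence weakly lower semicontinuous. Therefore a single $\omega\in\mathcal B$ satisfies $\int Q\,dp\le1$ for all $p\in\mathcal P$. Letting the mass at a given $t$ tend to one gives (1). Since $\Gamma\le C$ implies (9) by Lemma 2, the proof is complete. $\square$

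Step 2 uses only matrices whose eigenvalues are $1$ and $1/q$. Thus, if $\Gamma>C$, inequality (3) fails for such a matrix.

### A.3 Proof of Theorem 2

*Proof.* Let $A=\operatorname{diag}(1,\kappa)$, and let $f_1$ and $f_2$ be the unit vectors in the directions $(\sqrt\kappa,1)'$ and $(1,-\sqrt\kappa)'$. The oblique residual of $f_2$ on $f_1$ is $f_2+\tau f_1$, where $\tau=\sqrt{K-1}$. Taking the single model spanned by $f_1$ and a large multiple of $f_2$ as the mean gives $\Gamma_I^G\ge K$.

Now add the zero model with weight $t$, and take $\mu=(z/t)f_1+f_2$. Then
$$B^\perp=z^2+1,\qquad B^A=\{z+(1-t)\tau\}^2+1.$$
For small $t$, the choice $z=1/\tau$ gives $B^A>KB^\perp$, and $z=-\tau-1/\tau$ gives $B^\perp>KB^A$. These violate (3) with $C=\rho=K$. Hence $\Gamma_\Omega^P>K$ and $\Gamma_I^P>K$.

It remains to apply Theorem 1 to $\Gamma_I^G$ with $C=K$. Here $\Phi(t)=(t+\sqrt K-1)^2$ and $d\Phi$ has total mass $K$. With $y=\int\omega\,d\Phi$, the Cauchy–Schwarz inequality gives
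$$\frac{Q(\omega,0)+Q(\omega,1)}2\ge\frac{2\kappa}{\kappa+1}y^2+\frac{2\kappa}{\kappa-1}(1-y)^2\ge1.$$
Equality throughout forces $\omega=2/(\kappa+1)$ almost everywhere, so this is the only possible solution of (1). For this $\omega$, we have $Q(\omega,0)=1$ and, for $t>0$,
$$Q(\omega,t)-1=\frac{(\kappa-1)t}{a(t)}\left\{t-\frac{\Phi(t)(\kappa+1-t)}{K\kappa}\right\}.$$
With $s=1-t$, condition (1) is therefore equivalent to
$$s\left\{K(\kappa+1)-2\kappa\sqrt K+(\kappa-2\sqrt K)s+s^2\right\}\ge0,\qquad0\le s<1.$$
This requires the constant term in braces to be nonnegative, that is, $\kappa+1\ge2\kappa^{3/4}$. Writing $r=\kappa^{1/4}$, the requirement is $(r-1)(r^3-r^2-r-1)\ge0$, or $\kappa\ge\kappa_*$. For such $\kappa$ we also have $2\sqrt K=\sqrt\kappa+1/\sqrt\kappa<\kappa$, so the requirement is sufficient. $\square$

### A.4 Proof of Theorem 3

*Proof.* Let $\kappa=1+\varepsilon$ and $C=1+c\varepsilon$, with $c>0$ fixed. In all four cases,
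$$\rho=1+O(\varepsilon^2),\qquad\lambda=1+c\varepsilon/2+O(\varepsilon^2),\qquad|q-1|=\varepsilon+O(\varepsilon^2).$$
Moreover, $d\Phi$ differs from $2t\,dt$ by $O(\varepsilon)$ in total variation, and $a(t)=c\varepsilon t+O(\varepsilon^2)$ uniformly in $t$.

Put $t_0=9\eta^2$ and
$$\omega_0(t)=\begin{cases}1/(3t_0),&t\le t_0,\\(1-\eta/\sqrt t)/(2t),&t\ge t_0.\end{cases}$$
This function is continuous, positive and nonincreasing. The function $\pi_0(t)=t-\int_0^t2r\omega_0(r)\,dr$ equals $t-t^2/(3t_0)$ on $[0,t_0]$ and $2\eta\sqrt t$ on $[t_0,1]$. In particular, $0\le\pi_0(t)\le\min(t,2\eta\sqrt t)$. Direct integration, using $\log(3\eta)=\eta-1$, gives
$$\int_0^1\omega_0\,dt=1,\qquad\alpha:=\int_0^12t\,\omega_0^2\,dt=1-\frac{(1-\eta)^2}2.$$
Thus $c_0=4\eta^2/(1-\alpha)$.

**Step 1: upper bound.** Take $\omega=\omega_0$. The first two terms of $Q$ sum to $\alpha+O(\varepsilon)$, and $\pi=\pi_0+O(\varepsilon)$, uniformly in $t$. For $t\ge\sqrt\varepsilon$, the last term of $Q$ is at most $4\eta^2/c+o(1)$.

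For $0<t<\sqrt\varepsilon$, that term is uniformly $o(1)$. Indeed, if the sign is $-$ and $t\le1-1/\lambda$, then $\pi^2/a=1$. In the other cases, $a(t)$ is at least a positive constant times $\varepsilon(t+\varepsilon)$, while $\pi(t)=O(t+\varepsilon)$.

Hence $\sup_tQ\le\alpha+4\eta^2/c+o(1)$, and (1) holds for small $\varepsilon$ if $c>c_0$.

**Step 2: lower bound.** Suppose that (1) has solutions $\omega$ along a sequence $\varepsilon\to0$. Put $Z=\int\omega^2d\Phi$. Then $Z\le\kappa$ and, uniformly on $[t_0,1]$,
$$\pi(t)^2\le\{c+o(1)\}\,t\,(1-Z/\kappa).$$
Let $\zeta$ be the positive measure on $[t_0,1]$ with $\zeta((r,1])=\omega_0(r)$ for $0\le r<1$. By Fubini's theorem,
$$1=\int\omega_0\omega\,d\Phi+\int\pi\,d\zeta.$$
The same calculation for $\pi_0$ shows that $\chi:=\int\sqrt t\,d\zeta=(1-\alpha)/(2\eta)$. Two applications of the Cauchy–Schwarz inequality now give
$$1\le\sqrt{\{\alpha+o(1)\}Z}+\chi\sqrt{\{c+o(1)\}(1-Z/\kappa)}\le\sqrt{\alpha+c\chi^2+o(1)}.$$
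Therefore $c\ge(1-\alpha)/\chi^2=c_0$. Theorem 1 completes the proof. $\square$

### A.5 Proof of Theorem 4

For $h\in L^2([0,1],2r\,dr)$, define $F_h(s)=\int_0^s2r\{h(r)-s\}^2dr$.

**Lemma 4.** *We have $\min_h\sup_{0\le s\le1}F_h(s)=c_\infty^2$, and a bounded $h$ attains the minimum.*

*Proof.* Define $z(s)\in[1/2,1]$ on $[s_0,2/3]$ by
$$\log\frac2{3s}=\int_{1/2}^{z(s)}\frac{2y\,dy}{3y^2-2y+1},\qquad z(s_0)=1.$$
Evaluating the integral gives
$$\log\frac2{3s_0}=\frac13\log\frac83+\frac{\sqrt2}3\arctan\frac1{\sqrt2},$$
so $s_0^2=c_\infty$. Let $h(s)$ equal $2s_0$ on $[0,s_0]$, $s\{1+z(s)\}$ on $[s_0,2/3]$, and $1$ on $[2/3,1]$. Then $h$ is continuous and $h(s)>s$ for $s<1$. It is nondecreasing, because $h'=1-(1-z)^2/(2z)>0$ on the middle interval.

On $[0,s_0]$, we have $F_h(s)=s^2(2s_0-s)^2\le s_0^4$. To treat the other intervals, put $\Psi(s)=\int_0^s2r\{h(r)-s\}dr$. Then
$$F_h'=2s(h-s)^2-2\Psi,\qquad\Psi'=2s(h-s)-s^2.$$
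On the middle interval, $(s^3z^2)'=s^2(2z-1)=\Psi'$ and $\Psi(s_0)=s_0^3$. Hence $\Psi=s^3z^2$ and $F_h=s_0^4$ there. Integrating from $2/3$ onward gives
$$F_h(s)=s_0^4+(1-s)\{s^2(1-s)-4/27\}\le s_0^4,\qquad 2/3\le s\le1.$$
Thus $F_h\le s_0^4$, with equality on $[s_0,2/3]\cup\{1\}$.

For the lower bound, let $\xi$ be the random variable on that set with
$$\Pr(\xi>r)=\exp\left\{-\int_0^r\frac{h'(s)}{h(s)-s}\,ds\right\},\qquad0\le r<1.$$
The function $\{h(r)-r\}\Pr(\xi>r)$ has derivative $-\Pr(\xi>r)$ and tends to zero as $r\uparrow1$. It follows that $E(\xi\mid\xi>r)=h(r)$. Since a conditional mean minimizes squared error, every $\tilde h$ satisfies
$$\sup_sF_{\tilde h}(s)\ge\int_0^12r\,E\left[\{\tilde h(r)-\xi\}^2\mathbf 1\{\xi>r\}\right]dr\ge EF_h(\xi)=s_0^4.\qquad\square$$

*Proof of Theorem 4.* The constant $\Gamma_\Omega^G$ is nondecreasing in $\kappa$, so the first claim follows from Theorem 3.

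For the second, let $C=c\sqrt\kappa$ with $c>0$ fixed, and put $\gamma=C^{-1/2}$. Then $\Phi(t)=(t-1+\gamma)_+^2$. For $t>0$, let
$$U(t)=\int_{[0,t)}(\omega-1/t)^2d\Phi,\qquad d(t)=\int_{[0,t)}(\omega-1/t)\,d\Phi,$$
where $1/t$ is held fixed in the integrals. Since $a=t^2-\Phi$, expanding the squares gives
$$\int_{[0,t)}\omega^2d\Phi+\frac{\pi^2}a-1=U+\frac{d^2}a.$$
Thus $Q(\omega,t)\le1$ is equivalent to
$$(\kappa-1)\left\{U(t)+\frac{d(t)^2}{a(t)}\right\}\le1-\int\omega^2d\Phi.\tag{11}$$
The left side is zero for $0<t\le1-\gamma$, and (11) implies $Q(\omega,0)\le1$.

For the remaining $t$, write $t=1-\gamma+\gamma s$ and $\omega(t)=1+\gamma\{1-h(s)\}$. Then $d\Phi=2\gamma^2s\,ds$ and $1/t=1+\gamma(1-s)+O(\gamma^2)$. The triangle and Cauchy–Schwarz inequalities give, uniformly in $h$ and $s$,
$$\sqrt{U(t)}=\gamma^2\left\{\sqrt{F_h(s)}+O(\gamma)\right\},\qquad\frac{d(t)^2}{a(t)}\le\frac{\Phi(t)}{a(t)}U(t)=O(\gamma^2)\,U(t).$$
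Also, $(\kappa-1)\gamma^4\to c^{-2}$.

If $c>c_\infty$, take the bounded minimizer from Lemma 4. Then $\int\omega^2d\Phi=O(\gamma^2)$, and (11) holds for all $t$ once $\kappa$ is large. If $c<c_\infty$, Lemma 4 shows that, once $\kappa$ is large, every $\omega$ makes the left side of (11) exceed one at some $t$. The result follows from Theorem 1. $\square$

### A.6 Proof of Theorem 5

*Proof.* (a) Theorems 2 and 4 give $\Gamma>\rho$, so we may assume $\rho<C<\Gamma$. By the remark at the end of Section A.2, inequality (3) fails in a configuration whose design has variances in $\{1,\kappa\}$. Apply Steps 2 and 3 of Lemma 2 to it. The resulting designs satisfy $0<k_1<\cdots<k_M=O(N)$ and (8). By (7), $\min r^{\rm num}>0$. Since $\Gamma\le\kappa$, we also have $\min r^{\rm den}>0$.

Now repeat each row of the design $N$ times and divide the means by $\sqrt N$. This embeds the problem isometrically and leaves all risks unchanged. The means are now bounded, $\|\mu\|^2=O(N)$, $n\ge N$, and every LS leverage is at most $1/N$. Part (a) follows from (7) and (8).

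(b) Both $L_H^\Pi(W)-R_H^\Pi(W)$ and $\mathcal C_H^\Pi(W)-\|e\|_H^2-R_H^\Pi(W)$ are polynomials of degree at most two in the fixed number of weights. Their coefficients are sums of linear forms in $e$ and centered quadratic forms in $e$. The vectors defining the linear forms have squared norm $O(N)$. The matrices defining the quadratic forms have bounded operator norm and rank $O(N)$.

Under Assumption 3, each coefficient therefore has variance $O(N)$, and both polynomials are $O_p(\sqrt N)$ uniformly on $\mathcal H_M$. Hence
$$L_H^\Pi(\hat W^\Pi)=\min_{\mathcal H_M}R_H^\Pi+O_p(\sqrt N),$$
which proves (b).

(c) Expressing $G_m$ in an orthonormal basis of $\mathcal X_m$ shows that replacing $\Omega$ by $\hat\Omega$ changes it by $O_p(n^{-1/2})$ in operator norm. Since $\|Y\|=O_p(\sqrt n)$, each fit changes by a vector in $\mathcal X_M$ of norm $O_p(1)$.

The fits themselves and $P_MH^{-1}Y$ have norm $O_p(\sqrt N)$. Also, $\|(\hat\Omega^{-1}-\Omega^{-1})Y\|=O_p(1)$, and the trace penalty changes by $O_p(k_M/\sqrt n)=O_p(\sqrt N)$. Expanding the squares shows that the losses, and the criteria up to terms free of $W$, change by $O_p(\sqrt N)$ uniformly in $W$. The conclusion of (b) is unaffected. $\square$
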